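# On the Number of Gradient Steps in Mean-Seeking Policy Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploratory Conservative Policy Optimization (ECPO) projects each lifted policy by gradient descent, and for one-layer-softmax policies this projection is convex. We study when it can be cut short. We consider bandits with affinely independent features, exact gradients, a small constant step size, uniform initialization, and positive proximal and entropy temperatures $\tau,\tau'$. Let $\Lambda$ be the diameter of the feature simplex divided by its width. A fixed number of steps per projection optimizes ECPO's objective in worst-case polynomial time if and only if $\Lambda\tau/(\tau+\tau')<2$. From this threshold on, three actions can force exponential time, even with the $\sqrt t$ step budget of the original implementation. For any fixed features, $\tilde O(1/\varepsilon)$ steps per projection suffice for accuracy $\varepsilon$, and no smaller exponent works for all features. Finally, when $\tau>\tau'$, we construct $n$-action instances with nearly tabular features and temperatures of order $1/\log n$ on which short projections miss the best action for $e^{\sqrt n}$ steps.

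## 1 Introduction

Many policy optimization methods compute an improved target distribution and then fit a parametrized policy to it. ECPO [Mei *et al.*, 2019] builds the target with entropy and relative entropy regularization, and fits it in the mean-seeking KL direction. Its analysis gives sublinear regret on convex policy classes and monotonic improvement of a surrogate objective SR, both stated for exact projections. It also shows that the Project Step is convex for one-layer-softmax policies. The implementation truncates this step, and an ablation finds that taking only one gradient step hurts performance.

This paper asks how far the guarantees survive truncation. We take a favorable case: a single state, and a one-layer-softmax class that contains every positive policy. The class and the projection are then both convex, and exact ECPO converges geometrically. Any failure is due to truncation alone.

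We first prove that short projections suffice below an explicit threshold, and that long projections always suffice. We then show that the threshold is exact, including its boundary. The two results give an exponential separation between single-step and multi-step projection on a realizable three-action problem. A second construction turns the separation into a constant loss of expected reward.

### 1.1 Notation and Problem Setting

There are $n\ge2$ actions with rewards $r_a$ and affinely independent features $\phi_a$. Policies are $\pi_\theta(a)\propto\exp\langle\theta,\phi_a\rangle$, with $\theta$ in the span $\Theta$ of the differences $\phi_a-\phi_b$. Up to an additive constant, every logit vector comes from exactly one $\theta\in\Theta$. Define the diameter, width and *aspect ratio*

$$D=\max_{a,b}\|\phi_a-\phi_b\|,\qquad w=\min_{v\in\Theta,\ \|v\|=1}\ \max_{a,b}\,\langle v,\phi_a-\phi_b\rangle,\qquad \Lambda=D/w .$$

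For $\tau,\tau'>0$, put $\eta=\tau+\tau'$, $\alpha=\tau/\eta$ and $\beta=1-\alpha$. The optimal entropy-regularized policy is $p_a\propto e^{r_a/\tau'}$. Starting from $\theta_0=0$, iteration $t$ of ECPO is

$$\begin{aligned}
&\textbf{(Lift)}&&q_t(a)=\pi_t(a)^\alpha p_a^\beta/Z_t,\qquad Z_t=\textstyle\sum_a\pi_t(a)^\alpha p_a^\beta,\\
&\textbf{(Project)}&&\text{from }\theta_t\text{, repeat }M_t\ge1\text{ times: }\ \theta\leftarrow\theta+\gamma\textstyle\sum_a\big(q_t(a)-\pi_\theta(a)\big)\phi_a .
\end{aligned}\tag{1}$$

Here $\pi_t=\pi_{\theta_t}$, and the Project Step is gradient descent on $D_{\rm KL}(q_t\|\pi_\theta)$. Throughout, $0<\gamma\le1/D^2$. Exact projections would give $\pi_t\propto p^{1-\alpha^t}$.

The surrogate is $\mathrm{SR}(\pi)=\eta\log\sum_a\pi(a)^\alpha e^{r_a/\eta}$, and $p$ maximizes it. We measure error by

$$f_t=\big(\mathrm{SR}(p)-\mathrm{SR}(\pi_t)\big)/\eta=-\log Z_t .$$

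This is $\beta$ times the Rényi divergence of order $\alpha$ from $\pi_t$ to $p$. SR bounds the entropy-regularized reward from above [Mei *et al.*, 2019, Lemma 2], with equality at $p$. Hence $\pi_t$ is at least $\eta f_t$ suboptimal for that reward too.

## 2 When Truncated Projections Suffice

Our first result allows as little as one step per projection.

**Theorem 1.** *For each $\lambda<2$ there is a constant $C$ with the following property. Suppose $\alpha\Lambda\le\lambda$ and $1\le M_t\le M$ for all $t$. Then, for all rewards and $0<\varepsilon\le1/2$,*

$$f_t\le\varepsilon\qquad\text{whenever}\qquad t\ge\Big(\frac{nM}{\gamma w^2\varepsilon}\Big)^{C/\beta}.$$

The proof follows a comparator obtained by flooring $p$ at about $1/t$. While ECPO is stuck, its displacement from the comparator has a large component orthogonal to the comparator's motion. The constant 2 arises because the displacement must both keep that component and grow.

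Long projections remove the restriction on $\alpha\Lambda$.

**Theorem 2.** *There is $C=C(\alpha)$ such that, for all features, rewards and $0<\varepsilon\le1/2$, if*

$$M_t=M\ge\frac{Cn}{\gamma w^2\varepsilon}\log^4\frac n\varepsilon\qquad\text{for all }t,$$

*then $f_t\le\varepsilon$ for all $t\ge C\log(n/\varepsilon)$.*

## 3 Lower Bounds

### 3.1 A Sharp Threshold

Consider three actions with features

$$\phi_0=(0,0),\qquad\phi_1=(\Lambda,0),\qquad\phi_2=(1,1).\tag{2}$$

For $\Lambda\ge2$, this triangle has diameter $\Lambda$ and width 1.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $\Lambda\ge2/\alpha$, and use the features (2). There is $c=c(\alpha,\Lambda)>0$ such that, in each case below and for all sufficiently small $\varepsilon$, some rewards in $[0,1]$ give $f_t>\varepsilon$ for every iterate produced within the first $e^{1/(2\eta)}$ gradient steps.*

1. ***(Above the threshold)*** *$\alpha\Lambda>2$, $M_t\le c\varepsilon^{-\beta}+t$, and $\eta\le c/\log(1/\varepsilon)$.*
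2. ***(At the threshold)*** *$\alpha\Lambda=2$, $M_t\le c\varepsilon^{-\beta}+t$, and $\eta=\varepsilon^\beta/c$.*
3. ***(Longer projections)*** *$\alpha\Lambda>2$, $\gamma=\Lambda^{-2}$, $\eta\le\varepsilon$, and $M_t=\lceil\varepsilon^{-\nu}\rceil$ for a fixed $0<\nu<\beta\Lambda/(\beta\Lambda+1)$.*

In the construction, action 2 is poor, and its probability decays like $1/i$ after $i$ gradient steps. Through the shared features, this drags action 1 down like $i^{-\Lambda/2}$. The Lift Step restores action 1 with a force of order $i^{-\alpha\Lambda/2}$, which is summable when $\alpha\Lambda>2$.

In cases 1 and 2, the $M_t$ may be chosen adaptively. These cases cover the $\sqrt t$ cap in Appendix B of Mei *et al.* [2019], with any early stopping rule that takes at least one step. That budget eventually exceeds the one in Theorem 2, but by then the action has been lost. Taking $\Lambda$ large in case 3 shows that the exponent of $1/\varepsilon$ in Theorem 2 cannot be lowered uniformly over features.

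Theorem 1 and case 2 of Theorem 3 give a dichotomy.

**Corollary 1.** *Fix $\alpha\in(0,1)$, $\Lambda_0\ge1$ and $M\ge1$, and run (1) with $M_t=M$ and $\gamma=1/D^2$. Consider all instances with rewards in $[0,1]$ and aspect ratio at most $\Lambda_0$. The number of steps needed for $f_t\le\varepsilon$ is bounded by a polynomial in $n$, $1/\varepsilon$ and $1/\eta$ if and only if $\alpha\Lambda_0<2$.*

The criterion concerns the worst case. Particular features above the threshold can be easy.

### 3.2 Nearly Tabular Features

The action lost in Theorem 3 matters for the regularized objective, but it is not the best action. The next example loses the best one. It requires $\tau>\tau'$, which holds in every configuration reported by Mei *et al.* [2019].

**Theorem 4.** *Fix $\alpha\in(1/2,1)$ and $\delta\in(0,1)$. For every sufficiently large odd $n$, there are rewards in $\{0,\frac12,1\}$, temperatures with $\tau/\eta=\alpha$ and $\tau'=\Theta(1/\log n)$, and a feature matrix with $\|\Phi-I\|_{\rm op}=\delta$, such that:*

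1. *The policy $p$ has expected reward at least $0.99$.*
2. *If $M_t\le n^\alpha/1000+t$, the expected reward stays below $0.51$ for $e^{\sqrt n}$ gradient steps.*
3. *If $\Phi$ is replaced by $I$, then ECPO with $M_t=1$ and $\gamma=1/2$ reaches expected reward $0.98$ within polynomially many steps.*

## 4 Related Work

The closest lower bound is that of Li *et al.* [2021], who show that unregularized tabular softmax policy gradient can take exponential time. Their construction compounds delays along a chain of states. Mei *et al.* [2020] exhibit slow escape in bandits from poor initializations. Our instances have one state, a uniform start, entropy regularization and a convex inner problem. Laroche and Tachet des Combes [2022] show that cross-entropy updates toward a greedy action unlearn quickly. ECPO's target also contains the factor $\pi_t^\alpha$, which is what permits the trap.

Vaswani *et al.* [2022] prove monotonic improvement for surrogate methods with any number of inner steps, and Alfano *et al.* [2023] obtain rates in terms of a fitting error. Chen *et al.* [2026] study entropy-regularized softmax policy gradient beyond the tabular case. Zorba and Valko [2026] analyze single-step mode-seeking projection with a Gaussian actor. We are not aware of an earlier exact worst-case criterion, in terms of feature geometry, for when a bounded inner loop suffices.

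Several ingredients are known. Iterated mean-seeking projection as $\alpha$-divergence minimization appears in Minka [2005] and Daudel *et al.* [2023]. Comparators of norm $\log t$ are standard in logistic regression [Ji and Telgarsky, 2019]. Razin *et al.* [2025] study likelihood displacement, in which lowering one output also lowers outputs with similar features.

## 5 Conclusion and Future Work

Convexity of the Project Step does not by itself make ECPO efficient. In our setting, bounded projections are polynomial in the worst case exactly when $\alpha\Lambda<2$, while sufficiently long projections always work. The best budget exponent for a fixed $\Lambda$ remains open. Our results do not cover sampled gradients, adaptive optimizers or $\tau'=0$.

## A Proofs

### A.1 Preliminaries

Write $K_t(\theta)=D_{\rm KL}(q_t\|\pi_\theta)$ and $F_t=K_t(\theta_t)$. The Hessian of $K_t$ is a feature covariance, so $K_t$ is convex and $D^2/4$-smooth. Gradient steps therefore do not increase it, and $\|\nabla K_t\|^2\le D^2K_t/2$. For a step $\theta\to\theta'$ and any $\psi$, convexity gives

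$$\|\theta'-\psi\|^2\le\|\theta-\psi\|^2-\tfrac32\gamma K_t(\theta)+2\gamma K_t(\psi).\tag{3}$$

As in Theorem 2 of Mei *et al.* [2019], applying Jensen's inequality to $Z_{t+1}/Z_t=\mathbb E_{q_t}(\pi_{t+1}/\pi_t)^\alpha$ gives

$$f_t-f_{t+1}\ge\alpha\big(F_t-K_t(\theta_{t+1})\big)\ge0.\tag{4}$$

In particular, $n^{-\alpha}\le Z_0\le Z_t\le1$. We also use the standard bound

$$D_{\rm KL}(q\|\pi)\ge\sum_a\big(\sqrt{q(a)}-\sqrt{\pi(a)}\big)^2.\tag{5}$$

In Sections A.2 and A.3 we rescale the features so that $w=1$. This replaces $\gamma$ by $\gamma w^2\le1$ and leaves the policies unchanged. A parameter whose logits lie in an interval of length $s$ then has norm at most $s$.

### A.2 Proof of Theorem 1

Let $\theta^\circ(s)$ have logits $\log\max(p_a,e^{-s})$, up to a constant. Then $\|\theta^\circ(s)\|\le s$ and $\|\theta^\circ(s+1)-\theta^\circ(s)\|\le1$.

**Lemma 1.** *Let $M_t\le M$ and $P=(8Mn)^{1/\beta}/\beta$. For every $s\ge0$,*

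$$\|\theta_{t+1}-\theta^\circ(s)\|^2\le\|\theta_t-\theta^\circ(s)\|^2-\gamma F_t/2+Pe^{-s}.$$

*Proof.* Put $d=\theta_t-\theta^\circ(s)$ and $\psi=\alpha\theta_t+\beta\theta^\circ(s)$. Let $S=\{a:p_a<e^{-s}\}$, $m=\pi_t(S)$, and

$$\rho=Z_t^{-1}e^{-\beta s}\sum_{a\in S}\pi_t(a)^\alpha\le n\,m^\alpha e^{-\beta s}.$$

The policy $\pi_\psi$ is obtained by adding total mass at most $\rho$ to $q_t$ and renormalizing. Hence $K_t(\psi)\le\rho$. Also $q_t(S)\le\rho$, so (5) and $(x-y)^2\ge x^2/2-y^2$ give $m\le2(F_t+\rho)$.

Let $R=(8M)^{\alpha/\beta}n^{1/\beta}$. Young's inequality gives $\rho\le m/(8M)+Re^{-s}$, and therefore

$$\rho\le F_t/(3M)+\tfrac43Re^{-s}.$$

Sum (3) over the inner loop, keeping only the first negative term:

$$\|\theta_{t+1}-\psi\|^2\le\beta^2\|d\|^2-\tfrac56\gamma F_t+\tfrac83MRe^{-s}.$$

Finally, $\theta_{t+1}-\theta^\circ(s)=\alpha d+(\theta_{t+1}-\psi)$. By convexity, its squared norm is at most $\alpha\|d\|^2+\|\theta_{t+1}-\psi\|^2/\beta$. □

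**Lemma 2.** *If $f_t>\varepsilon$, there are actions $a,b$ with $p_a,p_b\ge(\varepsilon/n)^{2/\beta}$ and*

$$\alpha\log\frac{\pi_t(b)}{\pi_t(a)}\ge\log\frac1{F_t}-\log\frac{64n^5}{\beta^2\varepsilon^3}.$$

*Proof.* Put $y_a=p_a/Z_t^{1/\beta}$, so that $q_t(a)=\pi_t(a)^\alpha y_a^\beta$. Since $\sum_ay_a=e^{f_t/\beta}\ge1+\varepsilon$, some $a$ has $y_a\ge\pi_t(a)+\varepsilon/n$. This action has $p_a\ge\varepsilon n^{-1/\beta}$, and (5) gives

$$F_t\ge q_t(a)\big(1-(1+\varepsilon/n)^{-\beta/2}\big)^2\ge\frac{\beta^2}{64}\Big(\frac\varepsilon n\Big)^3\pi_t(a)^\alpha .$$

Choose $b$ with $q_t(b)\ge1/n$. Then $\pi_t(b)^\alpha p_b^\beta\ge n^{-2}$, so each of the two factors is at least $n^{-2}$. □

*Proof of Theorem 1.* Constants in this proof depend only on $\lambda$. Fix $\mu\in(1/2,1)$ with $\mu\lambda<1$. Let

$$\sigma=\beta^{-1}\log\frac{nM}{\gamma\varepsilon},\qquad j_0=\lceil C_0\sigma\rceil,\qquad j_1=C_1j_0,$$

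where $C_0,C_1$ are large integers. Suppose that $f_t>\varepsilon$ for all $t\le e^{j_1+1}$.

Set $t_{j_0}=0$. For $j_0\le j\le j_1$, let $L_j=\lfloor e^j/P\rfloor\ge e^j/(2P)$, and let $t_{j+1}$ minimize $F_t$ over $t_j\le t<t_j+L_j$. Then $t_{j+1}\le e^{j+1}$. Define

$$N_j=\|\theta_{t_j}-\theta^\circ(j)\|,\qquad d_j=\theta_{t_{j+1}}-\theta^\circ(j),\qquad v_j=\theta^\circ(j+1)-\theta^\circ(j).$$

Summing Lemma 1 gives

$$\|d_j\|^2\le N_j^2+1,\qquad F_{t_{j+1}}\le\frac{2(N_j^2+1)}{\gamma L_j}.$$

Since $N_{j_0}\le j_0$ and $N_{j+1}=\|d_j-v_j\|\le N_j+2$, we have $N_j\le2j$. Thus $\log(1/F_{t_{j+1}})\ge j-O(\sigma+\log j)$.

Take $a,b$ from Lemma 2 at time $t_{j+1}$. For large $C_0$, both $p_a$ and $p_b$ exceed $e^{-j}$. Neither is floored, so $v_j\perp\phi_b-\phi_a$. Moreover,

$$\langle d_j,\phi_b-\phi_a\rangle=\log\frac{\pi_{t_{j+1}}(b)}{\pi_{t_{j+1}}(a)}-\log\frac{p_b}{p_a}\ge\frac{j-O(\sigma+\log j)}\alpha\ge\mu\Lambda j .$$

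Split $d_j=d^\parallel+d^\perp$ along and orthogonally to $\phi_b-\phi_a$. Then $\|d^\parallel\|\ge\mu j$, and

$$2|\langle d_j,v_j\rangle|\le2\|d^\perp\|\le\frac{\|d_j\|^2}{\|d^\parallel\|}\le\frac{\|d_j\|^2}{\mu j}.$$

It follows that $N_{j+1}^2\le(1+\frac1{\mu j})N_j^2+4$. With $B=4/(1/\mu-1)$, the sequence $Y_j=N_j^2+Bj$ satisfies $Y_{j+1}\le(1+\frac1{\mu j})Y_j$. Therefore

$$\mu^2j_1^2\le\|d_{j_1}\|^2\le Y_{j_1}\le(1+B)\,j_0^2\,(2C_1)^{1/\mu}.$$

Since $1/\mu<2$, this fails for large $C_1$. So $f_t\le\varepsilon$ at some $t\le e^{O(\sigma)}$, and by (4) at all later times. □

### A.3 Proof of Theorem 2

*Proof.* Constants here depend only on $\alpha$. Let $\delta=c\varepsilon/n$ with $c$ small, and first assume $K_t(\theta_{t+1})\le\delta$ at each iteration considered.

**(Relevant actions survive)** By (5), $q_t(a)\ge16\delta$ implies $\pi_{t+1}(a)\ge q_t(a)/2$. Put $\delta'=16\cdot2^{1/\beta}\delta\le1/(2n)$. Since $q_t(a)\ge\pi_t(a)^\alpha p_a^\beta$, induction gives

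$$\pi_t(a)\ge2^{-1/\beta}n^{-\alpha^t}p_a^{1-\alpha^t}\ge16\delta\qquad\text{whenever }p_a\ge\delta'.$$

After $O(\log n)$ iterations, these actions satisfy $\pi_t(a)\ge c_1p_a$, where $c_1=2^{-1-1/\beta}$. They carry at least half the mass of $p$, so $Z_t\ge c_1^\alpha/2$.

**(The error contracts)** Put $\omega_a=q_t(a)/\pi_t(a)$. Then

$$f_t\le Z_t^{-1/\beta}-1=\sum_a\pi_t(a)\Big[\omega_a^{1/\beta}-1-\frac{\omega_a-1}\beta\Big].$$

If $\omega_a\le2/c_1$, the bracket is $O((\sqrt{\omega_a}-1)^2)$. Otherwise $p_a<\delta'$, and the summand is at most $p_a/Z_t^{1/\beta}=O(\delta)$. By (5), $f_t\le C_2(F_t+n\delta)$ for some $C_2\ge1$. Now (4) yields

$$f_{t+1}\le(1-\alpha/C_2)f_t+2n\delta .$$

For small $c$, we obtain $f_t\le\varepsilon$ after $O(\log(n/\varepsilon))$ iterations.

**(The projections are accurate)** Let $h=\gamma M$ and $s=\log(1+nh)$. Let $\psi$ have logits $\log(q_t(a)+1/(nh))$. Then $\|\psi\|\le s$ and $K_t(\psi)\le1/h$. Summing (3) gives

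$$\|\theta_{t+1}-\psi\|^2+hK_t(\theta_{t+1})\le\|\theta_t-\psi\|^2+2.$$

Hence $\|\theta_{t+1}\|\le\|\theta_t\|+2s+2$, and $K_t(\theta_{t+1})=O((t+1)^2s^2/h)$. The hypothesis on $M$ makes this at most $\delta$ during the required $O(\log(n/\varepsilon))$ iterations. Inequality (4) covers all later ones. □

### A.4 A Trapping Lemma

Both constructions have three groups of actions. Group 1 is a single action, and groups 0 and 2 each have $N$ actions. By symmetry, policies and targets stay uniform within groups. In the rest of the appendix, $\pi_{(j)}$ and $q_{(j)}$ denote the current masses of group $j$, and $r_j$ its reward.

Let $\bar\phi_j$ be the mean feature of group $j$, and put

$$z_j=\langle\theta,\bar\phi_j-\bar\phi_0\rangle,\qquad G_{jl}=\langle\bar\phi_j-\bar\phi_0,\bar\phi_l-\bar\phi_0\rangle,\qquad k=G_{12}/G_{22}.$$

Thus $z_j$ is the logit of an action in group $j$ relative to one in group 0. A gradient step adds $\gamma\sum_{l=1}^2G_{jl}(q_{(l)}-\pi_{(l)})$ to $z_j$. We assume $k\ge1$, which by Cauchy–Schwarz gives $G_{22}\le G_{12}\le kG_{12}\le G_{11}\le1/\gamma$.

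**Lemma 3.** *Count iterations and steps from a Lift Step at which $z_1=z\le0$, $z_2=-x\le0$ and $q_{(1)}/q_{(0)}=\kappa$. Suppose $M_t\le M+t$ for an integer $M\ge1$, and $L:=(r_0-r_2)/\eta-5-x\ge0$. Let $T>0$ satisfy*

$$6\kappa\Big[2M+\frac{10e^xG_{11}}{G_{22}}\int_1^{1+T}v^{-\alpha k}\,dv+Te^{-\alpha kL}\Big]\le1.\tag{6}$$

*Put $\zeta=\gamma G_{22}e^{-x}/10$ and $\chi_i=\min\{\log(1+\zeta i),L\}$. Then $z_1\le z+1-k\chi_i$ after $i$ steps, whenever $\gamma G_{11}i\le T$.*

*Proof.* Let $U$ be the sum of $\gamma q_{(1)}$ over the steps taken, and let $X=-z_2-x+G_{12}U$. Each step changes $z_1-kz_2$ by $\gamma(G_{11}-kG_{12})(q_{(1)}-\pi_{(1)})$. Consequently

$$z_1\le z+G_{11}U-kX.\tag{7}$$

Each step also increases $X$ by at least $\gamma G_{22}(\pi_{(2)}-q_{(2)})$. We prove by induction that $G_{11}U\le1$ and $X\ge\chi_i$. Both hold at $i=0$.

While they hold, $z_1\le1$ and $-x-X\le z_2\le1$. Hence

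$$\pi_{(2)}=\frac{e^{z_2}}{1+e^{z_2}+e^{z_1}/N}\ge\frac{e^{-x-X}}5,\qquad q_{(2)}\le e^{1-(r_0-r_2)/\eta}=e^{-x-L-4}.$$

If $X\le L+1$, the next step increases $X$ by at least $\zeta e^{-X}$, so it increases $e^X$ by at least $\zeta$. If $X>L+1$, the next value is at least $L$. In either case the bound on $X$ is preserved.

An iteration that begins at step $j$ has at most $M+j$ steps. So the target used at step $i\ge M$ was computed no earlier than step $\lfloor(i-M)/2\rfloor$. By (7), a target computed at step $j$ has $q_{(1)}\le e\kappa e^{-\alpha k\chi_j}$. After $i$ steps, therefore,

$$U\le\gamma e\kappa\Big[M+2\sum_{j<i}e^{-\alpha k\chi_j}\Big]\le\gamma e\kappa\Big[M+2+\frac2\zeta\int_1^{1+\zeta i}v^{-\alpha k}\,dv+2ie^{-\alpha kL}\Big].$$

If $\gamma G_{11}i\le T$, then $\zeta i\le T$, and (6) gives $G_{11}U\le1$. The conclusion follows from (7). □

### A.5 Proof of Theorem 3

*Proof.* The function $g(u)=\alpha u+\beta-u^\alpha$ is nonnegative and decreases on $[0,1]$. For every action $a$,

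$$f_t\ge1-Z_t=\sum_bp_b\,g\big(\pi_t(b)/p_b\big)\ge p_a\,g\big(\pi_t(a)/p_a\big).\tag{8}$$

Set $\varepsilon'=4\varepsilon/g(1/4)$ and

$$r_0=1,\qquad r_1=1-\tau'\log(1/\varepsilon'),\qquad r_2=0.$$

In all three cases, $\eta\le c/\log(1/\varepsilon)$ for small $\varepsilon$. So the rewards lie in $[0,1]$, and $\varepsilon'/3\le p_1\le\varepsilon'$. By (8), $\pi_t(1)\le\varepsilon'/12$ implies $f_t>\varepsilon$.

Here $N=1$, $G_{11}=\Lambda^2$, $G_{12}=\Lambda$, $G_{22}=2$ and $k=\Lambda/2$. We apply Lemma 3 with $T=e^L$. Since $\alpha k\ge1$, the last term in the bracket of (6) is at most 1.

**(Cases 1 and 2)** Start at $\theta_0=0$, so $x=z=0$ and $\kappa=(\varepsilon')^\beta$. Take $M=\lfloor c\varepsilon^{-\beta}\rfloor$. The integral in (6) is at most $1/(\alpha k-1)$ in case 1. In case 2 it equals $\log(1+T)\le1/\eta=c\varepsilon^{-\beta}$. Thus (6) holds for small $c$ and $\varepsilon$.

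**(Case 3)** Let $M=\lceil\varepsilon^{-\nu}\rceil$. Theorem 2 gives $f_{t_0}\le\xi$ for some $t_0=O(\log M)$ and $\xi=\Theta(M^{-1}\log^4M)$. Since $p_1,p_2=O(\xi)$ and $g$ grows linearly, (8) gives $\pi_{t_0}(1),\pi_{t_0}(2)=O(\xi)$. Start Lemma 3 at $t_0$. Then $e^z=O(\xi)$, $z\le0\le x$, and $\kappa=(\varepsilon')^\beta e^{\alpha z}$.

Write $\theta=(u,v)$, so that $z_1=\Lambda u$ and $z_2=u+v$. Since $e^u\le1+e^{\Lambda u}$, we have $\pi_{(2)}\le\min(1,e^v)$. A step decreases $v$ by at most $\pi_{(2)}$, so it increases $e^{-v}$ by at most 2. Therefore $e^x\le(1+2Mt_0)e^{-z/\Lambda}$, and

$$\kappa(M+e^x)=O\big(\varepsilon^\beta\xi^{\alpha-1/\Lambda}M\log M\big)=\tilde O\big(\varepsilon^{\beta-\nu(\beta+1/\Lambda)}\big)\to0 .$$

This proves (6). Each step changes $z_2$ by at most $\gamma D^2\le1$, so also $x\le Mt_0=o(1/\eta)$.

**(Conclusion)** In every case, $x=o(1/\eta)$ and $L=(1-o(1))/\eta$ as $\varepsilon\to0$. For small $c$ we also have $T\ge2M$. Consider the first Lift Step whose step index $i$ satisfies $\gamma\Lambda^2i\ge T/4$. The budget condition gives $\gamma\Lambda^2i\le T/2+M\le T$, so Lemma 3 applies, with

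$$\chi_i\ge L-x-\log(20\Lambda^2)\ge1/(2\eta).$$

At that iterate, $\pi_t(1)\le e^{1-1/(2\eta)}\le\varepsilon'/12$, so $f_t>\varepsilon$. By (4), the same holds at all earlier iterates. Finally, $i\ge T/4\ge e^{1/(2\eta)}$. □

### A.6 Proof of Theorem 4

*Proof.* Let $n=2N+1$, and give groups $1,0,2$ the rewards $1,\frac12,0$. Choose $\tau'$ so that $e^{1/(2\tau')}=100N$. The best action then has $p_1=100N/(101N+0.01)>0.99$, which proves claim 1.

Let $\mathbf e_a$ be the standard basis vectors. Set $\phi_a=\mathbf e_a$ for $a\ne1$, and

$$\phi_1=\mathbf e_1+\delta N^{-1/2}\sum_{b\in\text{group }2}\mathbf e_b .$$

Then $\|\Phi-I\|_{\rm op}=\delta<1$, so the features are independent, and

$$G_{11}=1+\delta^2+1/N,\qquad G_{12}=\delta/\sqrt N,\qquad G_{22}=2/N,\qquad k=\delta\sqrt N/2 .$$

Apply Lemma 3 from $\theta_0=0$ with $M=\lfloor n^\alpha/1000\rfloor$ and $T=e^{\sqrt n}$. We have $\kappa=(100N)^\beta/N\le10N^{-\alpha}$ and $L=\beta\log(100N)-5$. The first contribution to (6) is at most $0.36$. The second is $O(N^{1/2-\alpha})=o(1)$. The third is $o(1)$, because $\alpha kL=\Theta(\sqrt N\log N)$.

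Thus $z_1\le1$, and hence $\pi_{(1)}\le e/N$, for at least $T$ steps. This proves claim 2.

Now let $\Phi=I$ and $M_t=1$. If the logit of action 1 exceeds that of action $a$ by $d\ge0$, then $q_t(1)\ge q_t(a)$ and $\pi_t(1)-\pi_t(a)\le d$. The next difference is therefore nonnegative, so $\pi_t(1)\ge1/n$ for all $t$.

Let $s\to\infty$ in Lemma 1 and undo the rescaling. This gives $\gamma\sum_tF_t\le2n/(\tau')^2$, so $F_t\le n^{-2}$ at some polynomially bounded $t$. At that time, (5) gives

$$\big(p_1/\pi_t(1)\big)^\beta\le q_t(1)/\pi_t(1)\le(1+n^{-1/2})^2 .$$

Hence $\pi_t(1)\ge0.98$ for large $n$, which proves claim 3. □
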